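# The Dead Time Induced by the Terminal Constraint in Dual-level Model Predictive Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dual-level model predictive control (MPC), a slow regulator plans with inputs held for $N$ steps, and a fast regulator refines them subject to reaching the planned state exactly. This paper asks how much authority that terminal constraint leaves to the fast regulator. Authority is measured by the net input correction available in every direction under a unit amplitude bound. It governs the achievable change of the integrated tracking error. For every reachable linear plant with $m$ inputs and no eigenvalue at one, the authority decays exponentially as $N$ falls below $N^*/m$. Here $N^*$ depends only on the spectrum, and equals $\operatorname{tr}[(I+A)(I-A)^{-1}]$ for stable plants. For single-input plants with eigenvalues in $[0,1)$, the authority is $\max\{N-N^*,0\}$ up to an error of the order of a cubic norm of the time constants. The estimate is uniform in the plant order, and the order of the error is sharp. For slow modes of this kind, the constraint thus costs a dead time of about twice the sum of the time constants. With $m$ inputs and such eigenvalues, the threshold lies between $N^*/m$ and $N^*$, and both ends occur.

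## I. Introduction

Process plants often have some outputs that must react promptly and others that may move slowly. Hierarchical MPC serves both needs with two regulators running at different rates. The high level optimizes over a long horizon with piecewise constant inputs, and the low level refines these inputs in the basic time scale.

The dual-level MPC (D-MPC) of Zhang, Jiang, Yu, Xu and Li [1] applies this structure to strongly coupled plants whose dynamics need not be separable. Its low level is a shrinking horizon MPC that must end each slow period at the state predicted by the high level. Related constraints appear in [2], [3]. The constraint makes the stability analysis independent of the low-level cost. It is observed in [1] that it may also keep the fast states from converging ahead of the slow ones. The *Incremental* D-MPC of [1] responds by redesigning the high level, but it keeps the constraint, whose effect is not quantified.

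This work asks how long the slow period must be before the low level can change the integrated tracking error. For a plant with $n$ states and $m$ inputs, a dimension count shows that the low level has some freedom once $N>n/m$. We show that this count can be very misleading, because a stable lag with time constant $T$ consumes about $2T$ of the period rather than one step. Three results are obtained for reachable plants without an eigenvalue at one.

i) For any such plant, the authority is exponentially small, in at least one input direction, below the threshold $N^*/m$ (Theorem 1).

ii) For stable plants, the authority grows at most linearly beyond this threshold, up to an error proportional to a spectral width. With one input, the last $N^*$ steps of each period act as a dead time (Theorem 2).

iii) For eigenvalues in $[0,1)$, an explicit correction achieves authority at least $N-N^*$. With one input this matches the upper bound, and the width of the transition is determined up to absolute constants (Theorem 3 and Corollary 1).

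The closest result we know is that of Koike and Laheurte [4] on the transport–diffusion equation with positive speed. They prove that uniform null controllability in the vanishing viscosity limit needs twice the transport time. A key step shows, through the sums of the inverse eigenvalues and of their cubes, that a Blaschke product converges to a pure delay. The same mechanism operates here. That work concerns one family of spectra, one input and $L^2$ controls, and identifies the threshold in the limit. The present bounds are non-asymptotic, cover general finite spectra, treat amplitude constraints and several inputs, and give the transition width.

Spectral limits on controllability are also given in [5], [6]. They bound the energy needed to reach the worst state, which does not determine the quantity studied here. The number $N^*$ is the zero-frequency group delay familiar from orthonormal rational bases [7], and the analogue of the series in Müntz's theorem [8]. The cubic scale and the exponent $3/2$ were suggested by the Airy asymptotics of Toeplitz determinants in [9], whose results are not used. Other borrowed techniques are credited where they appear.

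Section II formulates the problem. Section III gives the upper bounds and Section IV shows their sharpness. Section V works out two examples, and Section VI concludes. All proofs are in the Appendix.

**Notation:** $x_+=\max\{x,0\}$, $\|\cdot\|$ is the Euclidean norm, and $\mathrm i$ is the imaginary unit. A polynomial $w$ is identified with its coefficient sequence $(w_j)$, and $\|w\|_\infty$ is its maximum modulus on the unit circle.

## II. Problem formulation

Consider the plant

$$x(h+1)=Ax(h)+Bu(h)+d(h),\qquad y(h)=Cx(h),\tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathcal U\subset\mathbb R^m$, where $\mathcal U$ is convex with finite diameter $\rho$.

At time $kN$ the high level selects $\bar u(k)\in\mathcal U$, using only the slow samples of the state and its own earlier decisions. It predicts

$$\hat x^{[N]}(k+1|k)=A^Nx(kN)+B^{[N]}\bar u(k),\qquad B^{[N]}=\sum_{j=0}^{N-1}A^jB.$$

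At each $h\in[kN,kN+N)$ the low level applies the first element of an admissible input sequence whose nominal prediction satisfies

$$\hat x(kN+N|h)=\hat x^{[N]}(k+1|k).\tag{2}$$

The low-level cost is arbitrary, and the predictor may be in standard or incremental form. Both algorithms of [1] are therefore covered.

**Assumption 1.** The pair $(A,B)$ is reachable, and $1$ is not an eigenvalue of $A$.

A sequence $\delta u(0),\dots,\delta u(N-1)$ is called a *null correction* if

$$\sum_{j=0}^{N-1}A^{N-1-j}B\,\delta u(j)=0.\tag{3}$$

Its *net value* is $\sum_j\delta u(j)$. The *authority* $r_N$ is the radius of the largest ball, centered at the origin, consisting of net values of null corrections with $\|\delta u(j)\|\le1$ for all $j$. Without (3), this radius would be $N$.

**Proposition 1.** *Let Assumption 1 hold. Run two feasible low-level regulators under the same high level, initial state and disturbance. Their states agree at all slow instants. In each slow period, the difference $\delta u$ of their inputs is a null correction, and the difference $\delta y$ of their outputs satisfies*

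$$\sum_{j=0}^{N-1}\delta y(j)=C(I-A)^{-1}B\sum_{j=0}^{N-1}\delta u(j).\tag{4}$$

*Moreover, there is a unit vector $\eta$, depending only on $A$, $B$ and $N$, such that $|\eta^\top\sum_j\delta u(j)|\le\rho\,r_N$.*

If $d=0$, one of the two regulators may simply apply $\bar u(k)$. Then (4) is the whole effect of the low level on the integrated tracking error. If the static gain is square and invertible and $r_N$ is small, a fixed combination of the integrated errors is almost unaffected by any low-level tuning.

Let $a_1,\dots,a_n$ be the eigenvalues of $A$, and define

$$\kappa_i=\Big|\operatorname{Re}\frac{1+a_i}{1-a_i}\Big|,\qquad N^*=\sum_i\kappa_i,\qquad \sigma=\Big(1+\sum_i(\kappa_i^3-\kappa_i)_+\Big)^{1/3}.\tag{5}$$

For Schur stable $A$, one has $N^*=\operatorname{tr}[(I+A)(I-A)^{-1}]$. A unit delay contributes $1$ to $N^*$. A lag with time constant $T$, sampled with step $\Delta t$, contributes $\coth(\Delta t/2T)\approx2T/\Delta t$.

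**Remark 1.** Unreachable modes do not enter (3) and can be discarded. If $1$ is a reachable eigenvalue, multiplying (3) by a left eigenvector gives $r_N=0$ for all $N$. If only some inputs may be refined, $B$ is replaced by the corresponding columns.

## III. Upper bounds on the low-level authority

### A. Slow periods below the threshold

The first bound requires neither stability nor diagonalizability, and it depends on $B$ only through $m$.

**Theorem 1.** *Under Assumption 1, for every $t>0$,*

$$r_N\le N\exp\Big((N-1)t-\frac1m\sum_i\operatorname{arsinh}(\kappa_i\sinh t)\Big).\tag{6}$$

*In particular, if $\Delta=N^*-m(N-1)\ge0$, then*

$$r_N\le N\exp\Big(-\frac{2\sqrt2}{3m}\Big(\frac{\Delta}{\sigma}\Big)^{3/2}\Big).\tag{7}$$

### B. The dead time

For Schur stable $A$, let $\bar\sigma$ be the value of $\sigma$ obtained by replacing each $a_i$ with $|a_i|$.

**Theorem 2.** *Let Assumption 1 hold with $A$ Schur stable. There is a constant $K_m$, depending only on $m$, such that:*

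*(1) For every $N$,*

$$r_N\le (m!)^{-1/m}(mN-N^*)_++K_m\bar\sigma.\tag{8}$$

*(2) If $m=1$, every null correction with $|\delta u(j)|\le1$ satisfies*

$$\Big|\sum_{j=N-M}^{N-1}\delta u(j)\Big|\le K_1\bar\sigma\qquad\text{for all integers }1\le M\le\min\{N,N^*\}.\tag{9}$$

**Remark 2.** By (9), the correction sums to $O(\bar\sigma)$ over every interval within the last $N^*$ steps. The input may oscillate there, but it cannot sustain a push. This is the sense in which (2) induces a dead time.

## IV. Sharpness for overdamped plants

**Assumption 2.** All eigenvalues of $A$ lie in $[0,1)$.

In this case $\bar\sigma=\sigma$ and $N^*\ge n$. Let $\chi$ be the characteristic polynomial of $A$, and let $\mathcal Z_N\subset\mathbb R^N$ be the space of its multiples of degree less than $N$. Let $g=(g_0,\dots,g_{N-1})$ be the orthogonal projection of $(1,\dots,1)$ onto $\mathcal Z_N$, and put $\Phi_N=\sum_jg_j$.

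**Theorem 3.** *Under Assumptions 1 and 2, the following hold.*

*(1) One has $|g_j|\le1$ for all $j$. For every unit vector $\eta$, the sequence $\delta u(j)=g_{N-1-j}\,\eta$ is a null correction with net value $\Phi_N\eta$. Hence $r_N\ge\Phi_N$.*

*(2) For every $N$,*

$$(N-N^*)_+\le\Phi_N\le(N-N^*)_++6^{-1/3}\sigma.\tag{10}$$

*(3) There is an absolute constant $c_0>0$ such that $\Phi_{\lceil N^*\rceil}\ge c_0\sigma-1$.*

For $m=1$ and $N\ge n$, this correction is

$$\delta u(j)=1-B^\top(A^\top)^{N-1-j}W_N^{-1}B^{[N]},$$

where $W_N$ is the $N$-step reachability Gramian. It minimizes $\sum_j(\delta u(j)-1)^2$ under (3). Part (1) says that this least-squares solution respects the amplitude bound automatically. It is admissible, after scaling, whenever $\bar u(k)$ is interior to $\mathcal U$.

Theorems 2 and 3 together give the following statement.

**Corollary 1.** *Under Assumptions 1 and 2 with $m=1$, for every $N$,*

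$$0\le r_N-(N-N^*)_+\le K_1\sigma.\tag{11}$$

*For every such plant, the middle term is at least $c_0\sigma-2$ at $N=\lceil N^*\rceil$.*

**Remark 3.** With $\kappa_{\max}=\max_i\kappa_i$, one has $\kappa_{\max}^3/8\le\sigma^3\le1+\kappa_{\max}^2N^*$. The transition is therefore narrow relative to $N^*$ exactly when no single mode dominates the sum. For $n$ equal lags, $\sigma/N^*\le n^{-2/3}$.

**Remark 4.** For $m>1$, Theorems 1–3 place the threshold between $N^*/m$ and $N^*$, and neither end can be improved. For $m$ decoupled copies of a single-input plant satisfying Assumptions 1 and 2, the correction of one copy can be used in every direction, so $r_N\ge(N-N^*/m)_+$. If instead one input drives such a plant and the others drive separate unit delays, (11) gives $r_N\le(N-N^*)_++m-1+K_1\sigma$.

## V. Numerical examples

### A. A cascade of equal lags

Consider $n$ tanks in series, each with transfer function $(1-a)/(z-a)$, where $0\le a<1$. The output is the last state. Here $N^*=n(1+a)/(1-a)$. The impulse response is a probability distribution with mean $n/(1-a)=(N^*+n)/2$ and standard deviation $\sqrt{na}/(1-a)$.

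For $n=50$ and $a=0.9$, the mean delay is $500$ steps and the standard deviation is about $67$, while $N^*=950$ and $\sigma\approx69.9$. Take $N=700$, about three standard deviations beyond the mean delay. The low level then has $650$ degrees of freedom, but (7) gives $r_N<1.2$, against $700$ without the constraint.

For this family the restriction applies to the whole output trajectory.

**Proposition 2.** *For the cascade, let $N\le\mu N^*$ with $0<\mu<1$. The response to any null correction with $|\delta u(j)|\le1$ satisfies*

$$\max_j|\delta y(j)|\le N\exp\big(-(1-\mu)^{3/2}n/4\big).\tag{12}$$

### B. A weakly coupled slow–fast plant

Let $N=20$, and suppose that only the fast input is refined, with

$$A=\begin{bmatrix}0.997&\varepsilon\\0&0.9\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$

For $\varepsilon=0$ the slow mode is unreachable, and Theorem 3 gives

$$r_{20}\ge20-19\,\frac{1-0.9^{20}}{1+0.9^{20}}>5.1.$$

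For every $\varepsilon\ne0$, however small, (6) with $t=0.1$ gives $r_{20}<0.25$. This supports the choice made in [1] of letting the low level refine the slow input as well.

### C. Discussions

The factor two in $N^*$ comes from the exactness of (2). In the cascade, apply a unit correction and switch it off $L$ steps before the end of the period. By Chebyshev's inequality, every tank ends within $\epsilon$ of its planned value once

$$L\ge\frac{N^*+n}{2}+\frac{\sqrt{na/\epsilon}}{1-a}.$$

For a long cascade of slow lags, a fixed terminal tolerance thus brings the dead time down to about half. The high level must then absorb the resulting mismatch.

Another option is to constrain only a projection $\beta x$, as in [3]. If $\beta$ has full row rank and $\beta A=A_{\rm H}\beta$, the bounds on $r_N$ apply to the pair $(A_{\rm H},\beta B)$, so only the constrained modes contribute to $N^*$.

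## VI. Conclusions

The terminal constraint of dual-level MPC restricts the low level through the time constants of the plant, and not only through its order. For single-input plants with eigenvalues in $[0,1)$, it removes $\min\{N,N^*\}$ steps of net authority from each slow period, up to an error of sharp order $\sigma$.

Two questions remain open. For several inputs, the position of the threshold between $N^*/m$ and $N^*$ depends on $B$ and is not determined here. For spectra outside $[0,1)$, only the upper bounds are proved.

## Appendix

Time is reversed throughout. A correction is represented by $V(z)=\sum_jv_jz^j$ with $v_j=\delta u(N-1-j)$, so that (3) reads $\sum_jA^jBv_j=0$. We write $\chi^*(z)=\prod_i(1-a_iz)$.

### A. Proof of Proposition 1

At the last step of a period, (2) gives $x(kN+N)=\hat x^{[N]}(k+1|k)+d(kN+N-1)$. The incremental predictor adds the term $-d(kN+N-2)$. Neither expression depends on the low-level regulator. By induction, the slow samples and the high-level decisions coincide.

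The state difference therefore vanishes at both ends of each period, which is (3). Summing $\delta x(j+1)=A\delta x(j)+B\delta u(j)$ over the period gives (4).

The net values under a unit bound form a compact, convex, symmetric set. Take for $\eta$ the normal of a supporting hyperplane nearest to the origin, and note that $\|\delta u(j)\|\le\rho$. ∎

### B. Proof of Theorem 1

**Lemma 1.** *If $V_1,\dots,V_m$ represent null corrections, then $\chi$ divides $\det[V_1\cdots V_m]$. Conversely, if $w\in\mathcal Z_N$ and $\eta\in\mathbb R^m$, then $w\eta$ represents a null correction.*

*Proof.* This is the standard matrix fraction argument [10]. The map $V\mapsto\sum_jA^jBv_j$ is a homomorphism of $\mathbb R[z]$-modules from $\mathbb R[z]^m$ onto $\mathbb R^n$, where $z$ acts as $A$. Its kernel is $D\,\mathbb R[z]^m$ for a square polynomial matrix $D$. By the Smith form, $\det D$ is a nonzero constant multiple of $\chi$. The first claim follows. The second is the Cayley–Hamilton theorem. ∎

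Choose null corrections bounded by one such that $[V_1(1)\cdots V_m(1)]=r_NI$. Put $w=\det[V_1\cdots V_m]$ and $\nu=m(N-1)$. By Lemma 1 and Hadamard's inequality,

$$\chi\mid w,\qquad\deg w\le\nu,\qquad w(1)=r_N^m,\qquad\|w\|_\infty\le N^m.\tag{13}$$

Theorem 1 follows from (13) and the next lemma. It is a Bernstein–Walsh estimate on an arc, in the tradition of inequalities for polynomials with prescribed zeros [11].

**Lemma 2.** *Let $a_i\ne1$ be complex numbers, and let $w$ be a complex polynomial of degree at most $\nu$ divisible by $\prod_i(z-a_i)$. With the notation (5), for every $t>0$,*

$$|w(1)|\le\|w\|_\infty\exp\Big(\nu t-\sum_i\operatorname{arsinh}(\kappa_i\sinh t)\Big).\tag{14}$$

*If $\nu\le N^*$, then $|w(1)|\le\|w\|_\infty\exp\big(-\tfrac{2\sqrt2}{3}((N^*-\nu)/\sigma)^{3/2}\big)$.*

*Proof.* Define $z(\zeta)$ by

$$\frac{1+z}{1-z}=\frac{\zeta^{-1}-\zeta}{2\sinh t},\qquad\text{that is,}\qquad z(\zeta)=\frac{(1-e^t\zeta)(1+e^{-t}\zeta)}{(1+e^t\zeta)(1-e^{-t}\zeta)}.$$

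Then $z(0)=1$, and $|z(\zeta)|=1$ when $|\zeta|=1$. The only pole in the closed unit disc is $-e^{-t}$. Hence

$$F(\zeta)=w(z(\zeta))\Big(\frac{\zeta+e^{-t}}{1+e^{-t}\zeta}\Big)^{\nu}$$

is analytic on the closed disc, with $|F|\le\|w\|_\infty$ and $F(0)=w(1)e^{-\nu t}$.

The two solutions of $z(\zeta)=a_i$ have product $-1$, so one of them, $\zeta_i$, satisfies $0<|\zeta_i|\le1$. Taking real parts in the definition of $z(\zeta)$ gives

$$\kappa_i\sinh t\le\tfrac12\big(|\zeta_i|^{-1}-|\zeta_i|\big),$$

that is, $-\log|\zeta_i|\ge\operatorname{arsinh}(\kappa_i\sinh t)$. The function $F$ vanishes at the $\zeta_i$ with at least the corresponding multiplicities. Jensen's inequality gives $|F(0)|\le\|w\|_\infty\prod_i|\zeta_i|$, which proves (14).

Finally,

$$\frac{d}{dt}\operatorname{arsinh}(\kappa\sinh t)=\frac{\kappa}{\sqrt{1+(\kappa^2-1)\tanh^2t}}\ge\kappa-\tfrac12(\kappa^3-\kappa)_+t^2.$$

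The exponent in (14) is thus at most $-(N^*-\nu)t+\sigma^3t^3/6$. Take $t^2=2(N^*-\nu)/\sigma^3$. ∎

### C. Proof of Theorem 2

In this subsection $\sigma$ stands for $\bar\sigma$. The letter $K$ denotes constants that depend only on $m$.

The main step approximates a rectangular pulse by a sequence orthogonal to all multiples of $\chi$.

**Lemma 3.** *Let $A$ be Schur stable, and let $M\in[0,N^*]$ be an integer. There is a real sequence $(f_j)_{j\ge0}$ such that $\sum_jf_jw_j=0$ for every polynomial $w$ divisible by $\chi$, and such that $e_j=f_j-\mathbf 1_{\{j<M\}}$ satisfies*

$$\sum_j\big(1+|j-M|/\sigma\big)^{m-1}|e_j|\le K\sigma.\tag{15}$$

*Proof.* *Step 1: phase estimates.* Put $\bar\kappa_i=(1+|a_i|)/(1-|a_i|)$. From $\bar\kappa_i^3-\bar\kappa_i\le\sigma^3$ and $\sigma\ge1$, we get $\kappa_i\le\bar\kappa_i\le2\sigma$. In particular, $1-|a_i|\ge1/(2\sigma)$.

For a set $I$ of indices closed under conjugation of the eigenvalues, let

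$$\Theta_I(z)=\prod_{i\in I}\frac{z-a_i}{1-a_iz},\qquad\ell_I=\sum_{i\in I}\kappa_i=\Theta_I'(1).$$

Write $z=e^{\mathrm i\theta}$ with $|\operatorname{Im}\theta|\le1/(8\sigma)$. In this strip, $|1-a_iz^{\pm1}|\ge(1-|a_i|)/2$. Hence $\Theta_I=e^{\mathrm i\phi_I(\theta)}$, where $\phi_I$ is analytic, real on the real axis, and zero at $0$. Differentiation gives

$$\ell_I-\phi_I'(\theta)=\sum_{i\in I}\frac{1+a_i}{1-a_i}\cdot\frac{2a_i(1-\cos\theta)}{(1-a_iz)(1-a_i/z)}.\tag{16}$$

Since $\bar\kappa_i^3-\bar\kappa_i=4|a_i|(1+|a_i|)/(1-|a_i|)^3$, and $|1-\cos\theta|\le|\theta|^2$ in the strip,

$$|\ell_I-\phi_I'(\theta)|\le2\sigma^3|\theta|^2.\tag{17}$$

*Step 2: construction.* Put $q=m+1$ and $p=2q+1$. If $M\le5p\sigma$, then $f=0$ satisfies (15).

Otherwise, select real eigenvalues and conjugate pairs one at a time. Each contributes at most $4\sigma$ to $N^*$. This produces disjoint sets $I_1,\dots,I_p,J$ with

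$$\sigma\le\ell_{I_l}\le5\sigma,\qquad M-5p\sigma\le\ell_J\le M.$$

Define

$$R(z)=\Theta_J(z)\prod_{l=1}^p\frac{1-\Theta_{I_l}(z)}{\ell_{I_l}(1-z)},\qquad F(z)=\frac{1-R(z)}{1-z}=\sum_{j\ge0}f_jz^j.$$

Here $R(1)=1$, and $\chi^*R$ is a polynomial of degree at most $n$. Thus $F=P/\chi^*$ with $\deg P<n$.

If $\chi$ divides $w$, then $F(1/z)w(z)=z^nP(1/z)\,w(z)/\chi(z)$ is a polynomial vanishing at zero. Its constant term is $\sum_jf_jw_j$, which proves the orthogonality.

*Step 3: error bound.* With $H=z^{-M}R$, one has

$$E(\theta):=\sum_je_je^{\mathrm i(j-M)\theta}=\frac{1-H}{1-z}.$$

This function is analytic in the strip. Let $\theta_0$ be real with $1/(16\sigma)\le|\theta_0|\le\pi$, and put $x=1+\sigma|\theta_0|$.

On the disc of radius $1/(32\sigma x^2)$ about $\theta_0$, (17) bounds $|\phi_{I_l}'|$ and $|\phi_J'-M|$ by $K\sigma x^2$. The phases are real on the real axis, so $|\Theta_{I_l}|\le K$ and $|z^{-M}\Theta_J|\le K$ on this disc. Also $|1-z|\ge x/(K\sigma)$ there. Consequently

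$$|H/(1-z)|\le K\sigma x^{-p-1}.$$

Apply Cauchy's estimate to this term, and differentiate $1/(1-z)$ directly. Since $2q-p-1=-2$, we obtain

$$|E(\theta_0)|\le K\sigma/x,\qquad|E^{(q)}(\theta_0)|\le K\sigma^{q+1}/x^2.\tag{18}$$

On the circle $|\theta|=1/(8\sigma)$, the same phase bounds give $|E|\le K\sigma$. The maximum principle and Cauchy's estimate then extend (18) to $|\theta_0|\le1/(16\sigma)$.

By Parseval's identity, $\sum_je_j^2\le K\sigma$. By Cauchy–Schwarz, the terms of (15) with $|j-M|\le\sigma$ therefore sum to at most $K\sigma$. Integrating by parts $q$ times gives $|e_j|\le K(\sigma/|j-M|)^{m+1}$, which bounds the remaining terms. ∎

For part (2), $V$ is divisible by $\chi$. Hence $\sum_{j<M}v_j=-\sum_je_jv_j$, and (9) follows from (15).

For part (1), take $w$ from (13), and put $M=\lfloor N^*\rfloor$ and $X=(mN-N^*)_+$. Expand the determinant multilinearly. Each term has modulus at most one by Hadamard's inequality, so for $0\le j\le\nu$,

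$$|w_j|\le\binom{\nu-j+m-1}{m-1}\le(X+\sigma)^{m-1}\big(1+|j-M|/\sigma\big)^{m-1}.$$

The binomial coefficients with $M\le j\le\nu$ sum to at most $(X+1)^m/m!$. Therefore

$$r_N^m=\sum_jw_j(1-f_j)=\sum_{j\ge M}w_j-\sum_je_jw_j\le\frac{(X+\sigma)^m}{m!}+K\sigma(X+\sigma)^{m-1}.$$

The right side is at most $(X+K\sigma)^m/m!$ for a larger $K$. This proves (8). ∎

### D. Proof of Theorem 3

We use two classical facts [12]. For $0<a_1<\dots<a_n$, a nonzero combination of the functions $a_i^t$ has at most $n-1$ real zeros. Also, $\det[a_i^{t_j}]>0$ when $t_1<\dots<t_n$. For such eigenvalues, the orthogonal complement of $\mathcal Z_N$ is spanned by the sequences $(a_i^j)_{j<N}$.

If $N\le n$, then $g=0$ and $N\le N^*$, so parts (1) and (2) are trivial.

*1) The amplitude bound.* Since $g$ depends continuously on $\chi$, we may assume $0<a_1<\dots<a_n$. The construction uses sign-weighted determinant sums, as in de Bruijn [13].

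Let $D(j_1,\dots,j_n)=\det[a_i^{j_l}]$. For an $n$-element subset $S$ of $\{0,\dots,N-1\}$, let $D(S)>0$ be its value on the increasingly ordered elements. Put $Z=\sum_SD(S)$ and

$$U_j=\frac1Z\sum_SD(S)(-1)^{\#\{l\in S:\ l\ge j\}},\qquad0\le j\le N.$$

Then $|U_j|\le1$ and $U_N=1$. For $j<N$, set

$$v_j=\frac{U_j+U_{j+1}}2=\frac1Z\sum_SD(S)\prod_{l\in S}\operatorname{sgn}(j-l).$$

For any sequence $(b_j)$, Laplace expansion shows that $Z\sum_jv_jb_j$ is the sum of all maximal minors of the $(n+1)\times N$ matrix with rows $(a_1^j),\dots,(a_n^j),(b_j)$. This sum vanishes when $b_j=a_i^j$. Hence $v\in\mathcal Z_N$.

Moving the column indexed by $j$ to the last position gives

$$U_{j+1}-U_j=\frac2Z\sum_{S'}D(S',j),$$

where $S'$ runs over the $(n-1)$-element subsets of $\{0,\dots,N-1\}$. The right side is a fixed combination of the $a_i^j$, and it is positive for $j\ge N$.

Extend $U_j$ to all $j$ by this formula. Then $U_j$ equals its limit $U_\infty$ plus a combination of the $a_i^j$, and $U_\infty\ge U_N=1$. It follows that $v-U_\infty(1,\dots,1)$ is orthogonal to $\mathcal Z_N$. Thus $v=U_\infty g$ and $|g_j|\le1$. Lemma 1 completes part (1).

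*2) Two sum rules.* Let $\varphi_l$ be the orthonormal polynomials for the measure $|\chi(e^{\mathrm i\theta})|^2d\theta/2\pi$, with positive leading coefficients. Put $\varphi_l^*(z)=z^l\varphi_l(1/z)$. By the standard theory [14, Ch. 1], $\varphi_l^*$ has no zero in the closed unit disc, $|\varphi_l/\varphi_l^*|\le1$ there, and

$$\sqrt{1-\gamma_l^2}\,\varphi_{l+1}=z\varphi_l+\gamma_l\varphi_l^*,\qquad\sqrt{1-\gamma_l^2}\,\varphi_{l+1}^*=\varphi_l^*+\gamma_lz\varphi_l,\tag{19}$$

with $\gamma_l\in(-1,1)$. Define

$$p_l=\chi(1)^2\varphi_l(1)^2,\qquad Q_l=\sum_{j<l}p_j.$$

The polynomials $\chi\varphi_j$, $j<l$, form an orthonormal basis of $\mathcal Z_{n+l}$. Hence $\Phi_{n+l}=Q_l$. Evaluating (19) at $z=1$ gives

$$p_{l+1}=p_l\,\frac{1+\gamma_l}{1-\gamma_l}.\tag{20}$$

We claim that $\gamma_l\ge0$. By continuity, assume again that the eigenvalues are distinct and positive. The polynomial $\chi\varphi_l$ is orthogonal to $\mathcal Z_{n+l}$, so all its coefficients except the leading one are values of a combination of the $a_i^j$. Its coefficient sequence therefore has at most $n$ sign changes.

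By Descartes' rule, the $a_i$ exhaust its positive zeros, counted with multiplicity. So $\varphi_l$ has no positive zero, and $\varphi_l(0)\ge0$. By (19), $\gamma_l$ has the sign of $\varphi_{l+1}(0)$, which proves the claim.

Next put $P_l=\chi^*\varphi_l^*$. The polynomial $\varphi_l^*/\varphi_l^*(0)$ minimizes

$$\|\chi^*P\|^2=1+\|\chi^*P-1\|^2$$

over polynomials $P$ of degree at most $l$ with $P(0)=1$. The minimum is $\varphi_l^*(0)^{-2}$. Comparison with the Taylor polynomial of $1/\chi^*$ gives $\|P_l-1\|=O(\lambda^l)$ for some $\lambda<1$.

Since $\deg P_l\le n+l$, the polynomial $P_l-1$ and each of its derivatives tend to zero geometrically on the closed disc. In particular $p_l=P_l(1)^2\to1$. By (20), $0<p_l\le1$.

Now set $z=(1-s)/(1+s)$ and $y_l=(\varphi_l^*-\varphi_l)/(\varphi_l^*+\varphi_l)$. Equations (19) and (20) give

$$y_0=0,\qquad p_{l+1}y_{l+1}=\frac{p_ly_l+p_ls}{1+sy_l}.$$

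By induction,

$$p_ly_l=Q_ls-\Psi_ls^3+O(s^5),\qquad\Psi_l=\sum_{j<l}\frac{Q_jQ_{j+1}}{p_j}.\tag{21}$$

On the other hand, with $\Theta=\chi/\chi^*=\prod_i\frac{1-\kappa_is}{1+\kappa_is}$, one has

$$\frac{\varphi_l(z)}{\varphi_l^*(z)}=\frac{z^{n+l}}{\Theta(z)}\cdot\frac{P_l(1/z)}{P_l(z)}.$$

Hence

$$y_l=\tanh\Big((n+l)\operatorname{artanh}s-\sum_i\operatorname{artanh}(\kappa_is)+\varepsilon_l(s)\Big),$$

where each Taylor coefficient of $\varepsilon_l$ tends to zero geometrically in $l$.

Put $X_l=n+l-N^*$. Comparing the coefficients of $s$ and $s^3$ with (21) gives, up to geometrically small errors,

$$Q_l=X_l,\qquad3\Psi_l=X_l^3-X_l+\sigma^3-1.$$

Also $Q_l^3=\sum_{j<l}(3p_jQ_jQ_{j+1}+p_j^3)$. Letting $l\to\infty$ in $l-Q_l$ and in $3\Psi_l-Q_l^3+Q_l$ yields

$$\sum_{j\ge0}(1-p_j)=N^*-n,\tag{22}$$

$$\sum_{j\ge0}\Big[3Q_jQ_{j+1}\big(p_j^{-1}-p_j\big)+p_j-p_j^3\Big]=\sigma^3-1.\tag{23}$$

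All summands are nonnegative. For $N=n+l$, (22) gives

$$\Phi_N-(N-N^*)=\sum_{j\ge l}(1-p_j)\ge0.\tag{24}$$

Together with $\Phi_N\ge0$, this is the lower bound in (10).

Since $p^{-1}-p\ge2(1-p)$ and $Q_j$ is increasing, (23) and (24) imply

$$6\,\Phi_N^2\,(\Phi_N-N+N^*)\le\sigma^3.$$

The number $\Phi_N-(N-N^*)_+$ is at most $\Phi_N$ and at most $\Phi_N-N+N^*$. Its cube is therefore at most $\sigma^3/6$, which proves part (2).

*3) The width of the transition.* Taking $c_0\le1/2$, we may assume $\sigma\ge2$. Let $\epsilon\in(0,1]$ be a small absolute constant, and consider an integer

$$M=n+l\in[N^*,N^*+\epsilon\sigma].$$

We show that $\delta=\log(1/p_l)$ is bounded below by a positive absolute constant. Suppose that $\delta\le1$.

On the closed unit disc, (19) and (20) give

$$\big|\log(\varphi_{j+1}^*/\varphi_j^*)\big|\le\tfrac32\log\frac1{1-\gamma_j}\le\tfrac32\log\frac{p_{j+1}}{p_j}.$$

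Summing over $j\ge l$ and using $P_j\to1$, we obtain $|P_l-1|\le e^{3\delta/2}-1\le4\delta$ there.

The product $\Theta P_l=\chi\varphi_l^*$ is a polynomial of degree at most $M$. By the maximum principle,

$$|P_l(z)|\le(1+4\delta)\,|z^M/\Theta(z)|\qquad\text{for }|z|\ge1.\tag{25}$$

Write $z=e^{\mathrm i\theta}$, and consider the half-disc $|\theta|\le1/(8\sigma)$, $\operatorname{Im}\theta\le0$. By (17), $|z^M/\Theta|\le e$ on it. Thus $|P_l-1|\le15$ on the half-disc, while $|P_l-1|\le4\delta$ on its diameter.

At $\theta=-\mathrm i\tau$ with $0\le\tau\le1/(16\sigma)$, (16) shows that the phase $\phi$ of $\Theta$ satisfies $\phi'\ge N^*+(\sigma^3-1)\tau^2/4$. Integrating up to the point $\theta_1=-\mathrm i/(16\sigma)$ gives

$$\log|z^M/\Theta|\le\frac{\epsilon}{16}-\frac1{24\cdot16^3}\qquad\text{at }\theta_1.$$

Fix $\epsilon$ so that the right side equals $-c_1<0$.

Let $\omega\in(0,1)$ be the harmonic measure of the diameter at $\theta_1$, which is an absolute constant by scaling. The two-constants theorem [15, Sec. 4.3] gives $|P_l-1|\le15(4\delta)^\omega$ at $\theta_1$. Together with (25),

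$$1\le(1+4\delta)e^{-c_1}+15(4\delta)^{\omega}.$$

This forces $\delta\ge\delta_0$ for an absolute constant $\delta_0\in(0,1]$.

There are at least $\epsilon\sigma-1$ such integers $M$. By (24),

$$\Phi_{\lceil N^*\rceil}\ge(1-e^{-\delta_0})(\epsilon\sigma-1),$$

which proves part (3). ∎

### E. Proof of Proposition 2

Let $G(z)=((1-a)/(z-a))^n$ and $\kappa=(1+a)/(1-a)$. The Fourier transform of $\delta y$ has modulus $|G(e^{\mathrm i\theta})V(e^{\mathrm i\theta})|$. It suffices to bound this quantity by the right side of (12). Note that $|G|\le1$ and $|V|\le N$ on the unit circle.

If $|G(e^{\mathrm i\theta})|^{2/n}\le(1+\mu)/2$, then $|G(e^{\mathrm i\theta})|\le e^{-(1-\mu)n/4}$, which suffices.

Otherwise, apply Lemma 2 to $z\mapsto V(e^{\mathrm i\theta}z)$. This polynomial has an $n$-fold zero at $ae^{-\mathrm i\theta}$, for which (5) gives $\kappa_i=\kappa|G(e^{\mathrm i\theta})|^{2/n}$. The corresponding threshold exceeds $N$ by at least $(1-\mu)n\kappa/2$, and the cube of the corresponding width is at most $n\kappa^3$. Hence

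$$|V(e^{\mathrm i\theta})|\le N\exp\big(-(1-\mu)^{3/2}n/3\big),$$

and (12) follows. ∎

## References

[1] X. Zhang, W. Jiang, S. Yu, X. Xu, and Z. Li, "A dual-level model predictive control scheme for multi-timescale dynamical systems – Extended version," arXiv:1906.07334.

[2] B. Picasso, X. Zhang, and R. Scattolini, "Hierarchical model predictive control of independent systems with joint constraints," *Automatica*, vol. 74, 2016.

[3] M. Farina, X. Zhang, and R. Scattolini, "A hierarchical MPC scheme for interconnected systems," arXiv:1703.02739.

[4] K. Koike and V. Laheurte, "Uniform null-controllability times for the Coron–Guerrero problems are $2$ and $2+2\sqrt2$," arXiv:2609.35355.

[5] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[6] A. Olshevsky, "Eigenvalue clustering, control energy, and logarithmic capacity," arXiv:1511.00205.

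[7] B. Ninness, H. Hjalmarsson, and F. Gustafsson, "The fundamental role of general orthonormal bases in system identification," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[8] P. Borwein, T. Erdélyi, and J. Zhang, "Müntz systems and orthogonal Müntz–Legendre polynomials," *Trans. Amer. Math. Soc.*, vol. 342, 1994.

[9] J. Baik and E. M. Rains, "Algebraic aspects of increasing subsequences" and "The asymptotics of monotone subsequences of involutions," *Duke Math. J.*, vol. 109, 2001.

[10] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[11] M. Lachance, E. B. Saff, and R. S. Varga, "Inequalities for polynomials with a prescribed zero," *Math. Z.*, vol. 168, 1979.

[12] S. Karlin and W. J. Studden, *Tchebycheff Systems*. Interscience, 1966.

[13] N. G. de Bruijn, "On some multiple integrals involving determinants," *J. Indian Math. Soc.*, vol. 19, 1955.

[14] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society, 2005.

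[15] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
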